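# The Exact Worst-Case Exponent of the Generalized SMO Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized SMO algorithm of Keerthi and Gilbert, which may choose any τ-violating pair, is shown to stop within $O(\tau^{-(2-2^{3-n})})$ iterations on bounded problems with $n\ge3$ variables. The constant is polynomial in $n$ and involves no condition number. The exponent is attained for every $n$. The results are extended to ν-SVM classifiers and, up to a logarithm, to smooth convex objectives.

## 1 Introduction.

Platt's Sequential Minimal Optimization (SMO) algorithm (Platt, 1998) trains a support vector machine by changing two dual variables at a time. Its variants, such as those of Keerthi et al. (2001), differ mainly in how the pair is selected. Keerthi and Gilbert (2002) introduced a generalized algorithm, GSMO, which may select any pair that violates optimality by more than a tolerance τ, and showed that it always stops. Takahashi and Nishi (2005) later filled a gap in the proof. Neither paper bounds the number of iterations.

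The published rates known to us restrict the selection. Hush et al. (2006) and List and Simon (2007) obtain polynomial bounds for rate certifying working sets. Chen et al. (2006) obtain asymptotic linear convergence for pairs that attain a fixed fraction of the largest violation. Linear rates for other greedy rules and for an almost cyclic rule are given by Ramesh et al. (2023) and Lee and Yun (2026). Arbitrary orders have been studied for projections onto subspaces (Güntürk and Thao, 2019) and polyhedral cones (Bauschke and Tung, 2026), where the displacements are summable. These summability estimates, like the linear rates, depend on angles or condition numbers, which can degenerate over data sets of a fixed size and norm.

In this paper we determine the worst case of GSMO over all selections and all data of a given size and scale. With $n$ variables it has order $\tau^{-\gamma_n}$, where

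$$\gamma_n=2-2^{3-n}.$$

Thus the exponent is $1,\ 3/2,\ 7/4,\dots$ for $n=3,4,5,\dots$. The exponent 2 that comes from a sufficient decrease argument is not attained for any $n$, although no smaller exponent serves for all $n$.

Section 2 describes the algorithm and states the two main theorems. Section 3 examines the minimization step. The upper bound is proved in section 4 and the lower bound in section 5. Section 6 treats ν-SVMs and non-quadratic objectives, and section 7 concludes.

## 2 Generalized SMO and Its Worst Case.

The problem to be solved is

$$\min f(\alpha)=\tfrac12\alpha^TQ\alpha+p^T\alpha\quad\text{s.t. } a_i\le\alpha_i\le b_i\ \ (1\le i\le n);\quad \sum_i y_i\alpha_i=c. \tag{QP}$$

Here $Q$ is symmetric positive semidefinite, $-\infty\le a_i<b_i\le\infty$ and $y_i\ne0$. The feasible set $\mathcal F$ is assumed non-empty, with $f$ bounded below on it.

Put $F_i(\alpha)=([Q\alpha]_i+p_i)/y_i$. Taking the $y_i\alpha_i$ as new variables changes neither the $F_i$ nor the steps of the algorithm. We therefore assume $y_i=1$, so that $F_i=\partial f/\partial\alpha_i$. All constants below refer to these variables.

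The ordered pair $(i,j)$ is *τ-violating at* α if

$$\alpha_i<b_i,\qquad \alpha_j>a_j,\qquad F_j(\alpha)-F_i(\alpha)>\tau .$$

**Algorithm GSMO.** *Fix $\tau>0$.*

0. Take any $\alpha(0)\in\mathcal F$ and put $k=0$.
1. Stop if no pair is τ-violating at $\alpha(k)$.
2. Select any τ-violating pair $(i,j)$. Let $\alpha(k+1)$ minimize $f$ over the feasible points $\alpha(k)+t(e_i-e_j)$. Increase $k$ by one and return to step 1.

Three scale parameters enter the bound:

- $L>0$ is an upper bound on the eigenvalues of $Q$.
- $D>0$ is an upper bound on $\|\alpha(k)-\alpha(0)\|$ during the run, for instance the Euclidean diameter of $\mathcal F$.
- $w=\min_i(b_i-a_i)\in(0,\infty]$ is the smallest width.

Section 3 shows that a finite $D$ exists even when $\mathcal F$ is unbounded. Hence the following result contains the theorem of Keerthi and Gilbert.

**Theorem 1.** Let $n\ge3$ and $\rho=\max\{1,LD/\tau\}$. For every choice of pairs, GSMO stops after at most

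$$\kappa\Big(n^9\rho^{\gamma_n}+n^4\rho\,\frac Dw\Big)$$

iterations, where κ is an absolute constant. ■

For SVM classifier design with penalty $C$ and $K(x_i,x_i)\le R^2$, we may take $L=nR^2$, $D=\sqrt n\,C$ and $w=C$. The number of iterations is then

$$O\big(n^{12}\max\{1,R^2C/\tau\}^{\gamma_n}\big)$$

for all Mercer kernels, training sets and starting points.

For general boxes some dependence on $D/w$ is necessary. Take $Q=0$, $p=(2,1,0)$, $\tau<1$, the box $[0,1]\times[0,w]\times[0,1]$ and $\alpha(0)=(1,0,0)$. Then the pairs $(2,1)$ and $(3,2)$ can alternate $\lfloor1/w\rfloor$ times.

The exponent in Theorem 1 cannot be lowered.

**Theorem 2.** Let $n\ge3$ and $0<\tau\le(512n)^{-2^{n-3}}$. There are points $x_1,\dots,x_n\in R^2$ with $\|x_i\|^2\le2$ such that, on the problem

$$\min\tfrac12\Big\|\sum_i\alpha_ix_i\Big\|^2\quad\text{s.t. } 0\le\alpha_i\le1;\quad\sum_i\alpha_i=1, \tag{1}$$

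some run of GSMO has at least $(1024n)^{2-n}\,\tau^{-\gamma_n}$ iterations. The same lower bound holds, from the start $\alpha=0$, for a linear SVM classifier with $C=1$ and $n+1$ such points. ■

Problem (1) has the form of the one-class SVM dual (Schölkopf et al., 2001). It admits $L=2n$, $D=\sqrt2$ and $w=1$, so the two theorems agree up to a factor that depends only on $n$.

## 3 The Minimization Step.

Consider a step with direction $d=e_i-e_j$, and let $g(t)$ be the value of $F_j-F_i$ at $\alpha+td$. Then $df/dt=-g$ and $g(0)>\tau$, and $g$ is affine and non-increasing. Since $\|d\|^2=2$, every difference of two $F$-values changes at rate at most $2L$.

The *size* $t^\star>0$ of the step is the first $t$ at which $g$ vanishes or a bound is reached. The step is *clipped* if $g(t^\star)>0$. A clipped step ends with $\alpha_i=b_i$ or $\alpha_j=a_j$. In all cases, as in Lemma 1(d) of Keerthi and Gilbert (2002),

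$$f(\alpha)-f(\alpha+t^\star d)=\int_0^{t^\star}g\,dt\ \ge\ \tau t^\star/2. \tag{2}$$

So with $\Delta=f(\alpha(0))-\inf_{\mathcal F}f$, the sizes sum to at most $2\Delta/\tau$, and $D=2\sqrt2\Delta/\tau$ is admissible whenever a step is taken.

Join the steps into a polygonal path, parametrized by a time $t$ that advances by $t^\star$ in each step. From now on $d$ and $g(t)$ refer to the step in progress. A *tie* is a time at which any two of $F_1,\dots,F_n$ are equal. A *window* is a sequence of $n^2+1$ consecutive steps, and its size is the sum of their sizes. The next lemma is a quantitative counterpart of the count of active bounds made by Keerthi and Gilbert.

**Lemma 1.** A window either has size at least $w$, or has size at least $\tau/(2L)$ and contains a tie. ■

**Proof.** Suppose that the size is less than $w$, and that either there is no tie or the size is less than $\tau/(2L)$. In both cases each selected pair $(i,j)$ has $F_j>F_i$ throughout the window. Give the indices ranks $\pi(i)\in\{1,\dots,n\}$ in non-decreasing order of $F_i$ at the start of the window. Then every step is clipped and has $\pi(j)>\pi(i)$.

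No variable visits both of its bounds in the window. Assign weights as follows.

- An index $i$ that visits $a_i$ has weight $\pi(i)$ whenever $\alpha_i>a_i$.
- An index $i$ that visits $b_i$ has weight $n+1-\pi(i)$ whenever $\alpha_i<b_i$.
- All other weights are zero.

If a step ends with $\alpha_j=a_j$, the weight of $j$ falls by $\pi(j)$. The weight of $i$ can rise only if $\alpha_i$ leaves $a_i$, and it then rises by $\pi(i)<\pi(j)$. Likewise, if a step ends with $\alpha_i=b_i$, the weight of $i$ falls by $n+1-\pi(i)$ and that of $j$ rises by at most $n+1-\pi(j)$.

The total weight is thus an integer in $[0,n^2]$ that falls in each of $n^2+1$ steps, which is impossible. ■

Lemma 1 and (2) give only the exponent 2. To go below it we must show that little of the decrease of $f$ can take place close to ties.

## 4 Proof of the Upper Bound.

It suffices to bound the number of steps in an arbitrary finite initial part of a run, with time interval $[0,T]$.

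We first normalize. Translate and rescale α, and rescale $f$, so that $\alpha(0)=0$ and $D=L=1$. The smallest width becomes $w/D$. Lowering the tolerance keeps every step legal, so we may take it to be $1/\rho\le1$. The path lies in the unit ball of $E=\{u:\sum_iu_i=0\}$, and on it each difference $F_j-F_i$ stays within $\sqrt2$ of its initial value.

Sort the initial values $F_i(0)$. Wherever two consecutive values differ by more than 3, reduce that gap to 3 by lowering $p_i$ equally for all indices above it. A pair that is not separated by a reduced gap keeps its difference. A separated pair has a difference of fixed sign and of modulus at least $3-\sqrt2>1$ on the whole path, both before and after the change. Its steps therefore remain legal and are clipped at the same points. So the same path is a run for the new objective.

Now regard $f$ as a function on $E$, with gradient $\nabla f\in E$. On the path $\|\nabla f\|\le\frac12\sqrt n\,(3(n-1)+\sqrt2)\le2n^{3/2}$. After dividing $f$ by $2n^{3/2}$ we have, for the rest of this section,

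$$\|u\|\le1\ \text{ and }\ \|\nabla f(u)\|\le1\ \text{ on the path},\qquad \nabla f\text{ is 1-Lipschitz},\qquad \tau=\frac1{2n^{3/2}\rho}. \tag{3}$$

By convexity the total decrease of $f$ is at most 1, so (2) gives $T\le2/\tau$.

A *flat* is a non-zero subspace of $E$ spanned by vectors of the form $e_i-e_j$. Arguing through the subspaces spanned by the available directions is familiar from the study of successive projections (Aharoni et al., 1984; Meshulam, 1996). Here it has to be done without using any angle determined by $Q$.

For a flat $V$ with orthogonal projection $\Pi_V$, define

$$G_V(u)=\|\Pi_V\nabla f(u)\|,\qquad h_V(u)=f(u)-\min\{f(v):\ v\in u+V,\ \|\Pi_Vv\|\le2\}.$$

Thus $h_V$ is the decrease available within a bounded distance along $V$. A prime denotes the derivative in $t$ along the path.

**Lemma 2.** The following hold on the path.

(a) $G_V^2/2\le h_V\le3G_V$.

(b) $h_V$ is Lipschitz in $t$. Almost everywhere $|h_V'|\le3\sqrt{h_V}$, and $h_V'=-g$ if $d\in V$.

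(c) If $d\notin V$ and $W=V+Rd$, then $G_W\le\sqrt n\,(G_V+g)$. ■

**Proof.** Let $v$ attain the minimum in the definition of $h_V(u)$.

(a) By (3), the point $u-\Pi_V\nabla f(u)$ is admissible in that minimum and lowers $f$ by at least $G_V^2/2$. The upper bound follows from convexity, because $u-v\in V$ and $\|u-v\|\le3$.

(b) The minimum equals $\min\{f(u-\Pi_Vu+v_0):v_0\in V,\ \|v_0\|\le2\}$. It is Lipschitz in $u$ on the unit ball and constant along $V$. This gives the Lipschitz property and the formula for $d\in V$.

In general put $d_\perp=d-\Pi_Vd$. The minimum at $u+sd$ is at most $f(v+sd_\perp)$, with equality at $s=0$. So at a point of differentiability inside a step,

$$h_V'=\nabla f(u)^T\Pi_Vd+(\nabla f(u)-\nabla f(v))^Td_\perp .$$

A convex function with 1-Lipschitz gradient satisfies (Nesterov, 2004, Theorem 2.1.5)

$$f(u)-f(v)\ge\nabla f(v)^T(u-v)+\tfrac12\|\nabla f(u)-\nabla f(v)\|^2 .$$

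The first term on the right is non-negative, since $v$ is optimal and $u$ is admissible. Hence $\|\nabla f(u)-\nabla f(v)\|\le\sqrt{2h_V}$. With (a) we obtain

$$|h_V'|\le\sqrt{2h_V}\,(\|\Pi_Vd\|+\|d_\perp\|)\le2\sqrt{2h_V}\le3\sqrt{h_V}.$$

(c) The flat $V$ consists of the vectors that sum to zero on each block of some partition of the indices. The two indices of $d$ lie in different blocks, of sizes $n_1$ and $n_2$ say. Therefore $\|d_\perp\|^2=1/n_1+1/n_2\ge4/n$. Also $|\nabla f^Td_\perp|\le g+\sqrt2G_V$. It follows that

$$G_W^2\le G_V^2+\tfrac n4(g+\sqrt2G_V)^2\le n(G_V+g)^2.\qquad■$$

Parts (a) and (c) say that adding a direction with small violation to a flat can raise the available decrease from $h$ to about $\sqrt h$. We therefore compare flats of different dimensions by taking repeated square roots. For $1\le r\le n-1$ put

$$m_r=2^{n-1-r},\qquad\eta=\frac1{36^2n^3},\qquad z_V=(\eta h_V)^{1/m_{\dim V}},\qquad Z_r=\min_{\dim V\ge r}z_V .$$

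Since $h_V\le3$, we have $\eta h_V\le1/4$ and $0\le Z_1\le\dots\le Z_{n-1}\le1$. Define a threshold, a weight and a potential by

$$\zeta=(\eta\tau^2)^{1/m_1},\qquad\omega(z)=\min\{1,\zeta^2/z^2\},$$

$$\Phi_r(z)=\int_0^z\omega(s)\,m_rs^{m_r-1}\,ds,\qquad U=\sum_{r=1}^{n-1}\Phi_r(Z_r),$$

with $\omega(0)=1$. We have $\Phi_r(1)\le2\zeta$. For $m_r=1$ this follows by direct integration, and for $m_r\ge2$ it follows from $\omega(s)\le\zeta/s$. Hence

$$0\le U\le2n\zeta,\qquad \zeta\le\tau^{2^{3-n}}<1,\qquad\zeta^{m_1/2}=\sqrt\eta\,\tau. \tag{4}$$

**Lemma 3.** $U$ is Lipschitz in $t$, and almost everywhere

$$U'+\frac\eta2\min\{g,\tau\}\,\mathbf 1[Z_1\le\zeta]\ \le\ \zeta\,\frac{g}{\|\nabla f\|}\,\mathbf 1[Z_{n-1}>\zeta].\qquad■ \tag{5}$$

**Proof.** If $\dim V\ge r$, then $z_V^{m_r}=(\eta h_V)^l$, where $l=m_r/m_{\dim V}$ is a positive integer. So $\Phi_r(z_V)$ is a continuously differentiable function of $h_V$. The term $\Phi_r(Z_r)$ is the minimum of finitely many such functions, and is therefore Lipschitz in $t$.

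Fix a time inside a step at which all the $h_V$ and all the terms of $U$ are differentiable. At this time $g>0$. Order the flats once and for all, and let $V_r$ be the first flat of dimension at least $r$ that attains $Z_r$. This choice ensures that

$$V_s=V_r\ \text{ and }\ Z_s=Z_r\qquad\text{for } s=\dim V_r. \tag{6}$$

With $V=V_r$ held fixed, $\Phi_r(z_V)-\Phi_r(Z_r)$ is non-negative and vanishes at the chosen time. Hence

$$[\Phi_r(Z_r)]'=\omega(Z_r)\,l\,(\eta h_V)^{l-1}\,\eta h_V'. \tag{7}$$

Now $l(\eta h_V)^{(l-1)/2}\le l\,2^{1-l}\le1$ and $(\eta h_V)^{l/2}=Z_r^{m_r/2}$. So Lemma 2(b) gives

$$[\Phi_r(Z_r)]'\le3\sqrt\eta\ \omega(Z_r)Z_r^{m_r/2}. \tag{8}$$

Let $q$ be the largest $r$ with $d\notin V_r$, and let $q=0$ if there is none. As $V_{n-1}=E$, we have $q\le n-2$. Write $Z=Z_{q+1}$. By (7), the terms with $r>q$ have non-positive derivatives. By (6), the one with $r=\dim V_{q+1}$ has $l=1$ and derivative $-\eta\,\omega(Z)g$. Thus

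$$\sum_{r>q}[\Phi_r(Z_r)]'\le-\eta\,\omega(Z)g. \tag{9}$$

If $q=0$, this proves (5).

Let $q\ge1$. By (6) and the maximality of $q$, the flat $V=V_q$ has dimension $q$. Put $W=V+Rd$ and $m=m_{q+1}=m_q/2$. From $Z_q\le Z\le z_W$ and Lemma 2(a),

$$\sqrt{\eta h_V}=Z_q^m\le Z^m\le\eta h_W\le3\eta G_W .$$

Therefore $G_V\le\sqrt{2h_V}\le3\sqrt{2\eta}\,G_W\le G_W/(2\sqrt n)$. Substituting this into Lemma 2(c) yields

$$G_W\le2\sqrt n\,g,\qquad Z^m\le6\eta\sqrt n\,g. \tag{10}$$

*Case 1: $q\le n-3$ or $Z\le\zeta$.* The function $\omega(z)z^m$ is non-decreasing on $[0,Z]$, because either $m\ge2$ or $\omega=1$ on that interval. For $r\le q$ we have $Z_r\le Z\le1$ and $m_r/2\ge m$. So (8) and (10) give

$$\sum_{r\le q}[\Phi_r(Z_r)]'\le3n\sqrt\eta\ \omega(Z)Z^m\le18n^{3/2}\sqrt\eta\cdot\eta\,\omega(Z)g=\frac\eta2\,\omega(Z)g .$$

With (9) this shows $U'\le-\frac\eta2\omega(Z)g$.

It remains to check that $\omega(Z)g\ge\min\{g,\tau\}$. This is clear if $Z\le\zeta$. If $Z>\zeta$, then monotonicity, the inequality $m\le m_1/2$ and (4) give $\omega(Z)Z^m\ge\zeta^m\ge\sqrt\eta\,\tau$. By (10), $\omega(Z)g\ge\tau/(6\sqrt{\eta n})\ge\tau$.

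*Case 2: $q=n-2$ and $Z>\zeta$.* Here $Z=Z_{n-1}$ and $W=E$. By (10), the right side of (5) is at least $\zeta/(2\sqrt n)$.

For $r\le q$ we have $m_r/2\ge1$, so the bound in (8) is at most $3\sqrt\eta\,\omega(Z_r)Z_r\le3\sqrt\eta\,\zeta$. Also $\eta\tau=\sqrt\eta\,\zeta^{m_1/2}\le\sqrt\eta\,\zeta$. Using (9), the left side of (5) is at most $(3n+1)\sqrt\eta\,\zeta\le\zeta/(9\sqrt n)$. ■

The right side of (5) has a small integral. The next estimate is an elementary quadratic analogue of the length bounds for polynomial gradient trajectories of D'Acunto and Kurdyka (2006).

**Lemma 4.** $\displaystyle\int_0^T\frac g{\|\nabla f\|}\,dt\le8n$. ■

**Proof.** Choose an orthonormal eigenbasis for the Hessian of $f$ on $E$, with eigenvalues $\lambda_k\ge0$. Let $H_k(u)$ be the components of $\nabla f(u)$ in this basis, and let $M_k$ be the maximum of $|H_k|$ on the path. For two points $u$ and $u+s$ of the path, $|s_k|\le2$ and

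$$f(u)-f(u+s)=\sum_k\big(-H_k(u)s_k-\lambda_ks_k^2/2\big).$$

Terms with $M_k=0$ are non-positive, and we omit them. If $M_k\ge4\lambda_k$, then $|H_k(u)|\ge M_k-2\lambda_k\ge M_k/2$, so the $k$-th term is at most $2|H_k(u)|\le4H_k(u)^2/M_k$. Otherwise it is at most $H_k(u)^2/(2\lambda_k)\le2H_k(u)^2/M_k$.

Consequently, after the first time at which $\|\nabla f\|\le\sigma$, the objective falls by at most $4\sum_k\min\{\sigma,M_k\}^2/M_k$. By Fubini's theorem,

$$\int_0^T\frac{g\,dt}{\|\nabla f\|}=\int_0^\infty\!\!\int_0^Tg\,\mathbf 1[\|\nabla f\|\le\sigma]\,dt\,\frac{d\sigma}{\sigma^2}\le4\sum_k\int_0^\infty\frac{\min\{\sigma,M_k\}^2}{M_k\sigma^2}\,d\sigma\le8n.\qquad■$$

Integrating (5), and using (4) and Lemma 4, we arrive at the main estimate:

$$\int_{\{Z_1\le\zeta\}}\min\{g,\tau\}\,dt\ \le\ \frac{20n\zeta}\eta. \tag{11}$$

Each tie accounts for a definite share of this integral.

**Lemma 5.** Let $t_0\le T-\tau/8$ be a tie that belongs to a given step. There is an interval $I$, contained either in that step or in $[t_0,t_0+\tau/8]$, such that $Z_1\le\zeta$ on $I$ and $\int_I\min\{g,\tau\}\,dt\ge\tau^2/32$. ■

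**Proof.** Let $u_0$ be the point at time $t_0$, let $F_i(u_0)=F_j(u_0)$ with $i\ne j$, and let $V$ be the span of $e_i-e_j$. Since $\nabla f(u_0)\perp V$, convexity gives

$$h_V(u)\le f(u)-f(u_0)-\nabla f(u_0)^T(u-u_0). \tag{12}$$

Whenever $h_V\le\tau^2$ we have $Z_1\le z_V\le\zeta$. Recall that $g$ starts above τ in every step and falls at rate at most 2. Evaluate $g(t_0)$ for the given step.

If $g(t_0)\ge\tau/2$, take $I=[t_0,t_0+\tau/8]$. On $I$ we have $g\ge\tau/4$, and (12) gives $h_V\le\|u-u_0\|^2/2\le\tau^2$.

If $g(t_0)<\tau/2$, then $g=\tau$ at an earlier time $t_1$ of the same step. The fall from τ to $\tau/2$ takes time at least $\tau/4$, so $\int_{t_1}^{t_0}g\,dt\ge\tau^2/8$. Choose $I=[t_2,t_0]\subset[t_1,t_0]$ with $\int_Ig\,dt=\tau^2/8$. On $I$ we have $g\le\tau$ and $\nabla f(u_0)^T(u-u_0)=(t_0-t)g(t_0)\ge0$. So (12) gives $h_V\le\tau^2/8$. ■

We can now count the steps. Divide them into consecutive windows, leaving at most $n^2$ steps over. The number of windows of size at least $w/D$ is at most

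$$TD/w\le4n^{3/2}\rho D/w .$$

Let $N$ be the number of the other windows. By Lemma 1, each of them has size at least $\tau/2$ and contains a tie. For each except the last, Lemma 5 supplies an interval that lies between the start of that window and the end of the next window of this kind. Almost every time belongs to at most two of these intervals. Hence (11) gives $(N-1)\tau^2/32\le40n\zeta/\eta$. By (3) and (4),

$$N=O\big(n^4\tau^{-\gamma_n}\big)=O\big(n^7\rho^{\gamma_n}\big).$$

Multiplying the number of windows by $n^2+1$ and adding the leftover steps proves Theorem 1. ■

## 5 Proof of the Lower Bound.

The run is a nested counter. For each small increase of $\alpha_k$, the variable $\alpha_{k+1}$ is filled by much smaller steps and then emptied by one clipped step.

Put $\mu=1/(8n)$ and $\epsilon_k=64(\tau/8)^{2^{k-n}}$ for $3\le k\le n$. By the assumption on τ,

$$\mu\ge\epsilon_3\ge\dots\ge\epsilon_n=8\tau,\qquad\epsilon_{k+1}=\epsilon_k^2/64 .$$

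Let $\theta_3=0$ and $\theta_{k+1}=\epsilon_k/8$. The points are

$$x_1=(\tfrac12,1),\qquad x_2=(-\tfrac12,1),\qquad x_k=x_1+(\theta_k,-\epsilon_k)\quad(3\le k\le n).$$

They satisfy $\|x_i\|^2\le2$. Write $\sum_i\alpha_ix_i=(\xi,\psi)$. Then

$$\xi=\tfrac12-\alpha_2+\sum_{k\ge3}\theta_k\alpha_k,\qquad\psi=1-\sum_{k\ge3}\epsilon_k\alpha_k,$$

$$F_1-F_2=\xi,\qquad F_k-F_1=\theta_k\xi-\epsilon_k\psi .$$

Start at $\alpha=(\frac12,\frac12,0,\dots,0)$, where $\xi=0$. The run will maintain

$$0\le\xi\le\mu,\qquad0\le\alpha_k\le\mu\quad(k\ge3). \tag{13}$$

These inequalities imply $7/8\le\psi\le1$ and $1/4\le\alpha_1,\alpha_2\le5/8$. So the only bounds that can stop a step are the lower bounds on $\alpha_3,\dots,\alpha_n$. Three kinds of steps are used.

*Step $A_k$: the pair $(k,2)$, applied when $\xi=0$.* The violation is $\epsilon_k\psi>\tau$. The size of the step is

$$t^\star=\frac{\epsilon_k\psi}{(1+\theta_k)^2+\epsilon_k^2}\le\epsilon_k .$$

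It raises $\alpha_k$ by $t^\star$ and leaves $\xi=(1+\theta_k)t^\star\in[\epsilon_k/2,\epsilon_k]$.

*Step $B_k$, for $k<n$: the pair $(1,k+1)$, applied directly after $A_k$ when $\alpha_{k+1}>0$.* Moving all of $\alpha_{k+1}$ to $\alpha_1$ lowers ξ by at most $\theta_{k+1}=\epsilon_k/8$. So $\xi\ge\epsilon_k/4$ throughout the move, and

$$F_{k+1}-F_1\ge\frac{\epsilon_k}8\cdot\frac{\epsilon_k}4-\epsilon_{k+1}=\epsilon_{k+1}>\tau .$$

The step is therefore legal, and it is clipped at $\alpha_{k+1}=0$.

*Step $S$: the pair $(2,1)$, applied after $B_k$ or $A_n$.* The violation is $\xi\ge\epsilon_n/4>\tau$, and the step restores $\xi=0$.

Define a procedure $P_k$, to be called when $\xi=0$ and $\alpha_k=\dots=\alpha_n=0$. It repeats the following sequence $\lfloor\mu/\epsilon_k\rfloor\ge1$ times:

$$A_n,\ S\quad\text{if }k=n;\qquad\qquad P_{k+1},\ A_k,\ B_k,\ S\quad\text{if }k<n .$$

Each repetition raises $\alpha_k$ by at most $\epsilon_k$, and the procedure does not change $\alpha_3,\dots,\alpha_{k-1}$. By downward induction on $k$, every step is applied under its stated conditions, (13) is maintained, and $P_k$ returns with $\xi=0$, $0<\alpha_k\le\mu$ and $\alpha_{k+1}=\dots=\alpha_n=0$.

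So $P_3$ is a legal sequence of GSMO steps. Since $\sum_{k=3}^n2^{k-n}=\gamma_n$, the number of steps $A_n$ in it is

$$\prod_{k=3}^n\Big\lfloor\frac\mu{\epsilon_k}\Big\rfloor\ \ge\ \prod_{k=3}^n\frac\mu{2\epsilon_k}=(1024n)^{2-n}(8/\tau)^{\gamma_n}.$$

For the classifier, give $x_1,\dots,x_n$ the label $+1$, add $x_{n+1}=0$ with the label $-1$, and take $C=1$. In the usual non-negative dual variables, the indices 1 and $n+1$ have violation 2 at $\alpha=0$. Along their direction the objective is $\frac58t^2-2t$, so the step ends at $\alpha_1=\alpha_{n+1}=1$. The pair $(2,1)$ now has violation $1/2$, and its step leads to the starting point used above. With $\alpha_{n+1}$ held at 1, the dual is (1) up to a constant, so $P_3$ can follow. This proves Theorem 2. ■

## 6 Extensions.

The ν-SVM classifier can be written as (Crisp and Burges, 1999)

$$\min\tfrac12\alpha^TQ\alpha\quad\text{s.t. }0\le\alpha_i\le b;\quad\sum_{i\in J_+}\alpha_i=\sum_{i\in J_-}\alpha_i=1,$$

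where $J_+$ and $J_-$ partition the $n$ indices. GSMO now selects both members of a pair from the same class. For $n\ge4$ the exact exponent is $\gamma_{n-1}=2-2^{4-n}$.

For the upper bound, define ranks, ties and gap reductions within each class, and build flats from pairs within a class. The space $E$ now consists of the vectors that sum to zero on each class, and it has dimension $n-2$. Sections 3 and 4 apply with $1\le r\le n-2$ and $m_r=2^{n-2-r}$. Case 2 of Lemma 3 is again the case $W=E$, $Z>\zeta$, and the threshold satisfies $\zeta\le\tau^{2^{4-n}}$. For the lower bound, take $b=1$, let $J_+$ carry the $n-1$ points given by Theorem 2, and let $J_-$ consist of one point at the origin.

Next let $f$ in (QP) be any convex function on $R^n$ with $L$-Lipschitz gradient, let $\mathcal F$ be bounded, and let each step stop at the first minimizer on its segment. Put $\rho=\max\{1,LD/\tau,D/w\}$. Then GSMO stops after

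$$O\big(n^{11}(1+D/w)\,\rho^{\gamma_n}(1+\log\rho)\big)$$

iterations. Indeed, the quadratic form of $f$ was needed only for Lemma 4 and for (2), and both uses can be replaced.

In place of Lemma 4, use $g=-h_E'$, $\|\nabla f\|\ge h_E/3$ and $Z_{n-1}=\eta h_E\le1$. They give

$$\int_{\{Z_{n-1}>\zeta\}}\frac g{\|\nabla f\|}\,dt\le3\ln(1/\zeta)=O(\log(n\rho)).$$

With the new ρ, the normalized tolerance is at most $w/D$, so by Lemma 1 every window has size at least $\tau/2$. The argument of section 4 then shows that $O(n^7\rho^{\gamma_n}(1+\log\rho))$ windows contain a tie.

In place of (2), consider a string of consecutive windows without a tie. Each has size at least $w/D$, and the ranks $\pi(i)$ are the same throughout the string. The quantity $\sum_i\pi(i)u_i$ falls at rate at least 1 and varies by at most $2n^{3/2}$ on the unit ball. So the string has at most $2n^{3/2}D/w$ windows, and the stated bound follows.

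## 7 Conclusion.

We have replaced the finite termination of GSMO by a bound that is uniform over the data and has the exact exponent $2-2^{3-n}$. For large $n$ the gain over the exponent 2 is small. Theorem 2 shows that no larger gain is possible, even for data in the plane, unless the selection is restricted or the constant is allowed to depend on finer properties of the data. The hard instances vary with τ.

Three questions remain open. The factors depending on $n$ in the two theorems are far apart. For the SVM classifier with penalty $C$ and exactly $n$ patterns, we have only placed the exponent between $\gamma_{n-1}$ and $\gamma_n$. Finally, we do not know whether the logarithm is needed for non-quadratic objectives.

## References

Aharoni, R., Duchet, P., & Wajnryb, B. (1984). Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103, 134–138.

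Bauschke, H.H., & Tung, T.T. (2026). The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples. arXiv:2601.07002.

Chen, P.H., Fan, R.E., & Lin, C.J. (2006). A study on SMO-type decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, 17, 893–908.

Crisp, D., & Burges, C. (1999). A geometric interpretation of ν-SVM classifiers. *Advances in Neural Information Processing Systems*, 12.

D'Acunto, D., & Kurdyka, K. (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bulletin of the London Mathematical Society*, 38, 951–965.

Güntürk, C.S., & Thao, N.T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements. arXiv preprint.

Hush, D., Kelly, P., Scovel, C., & Steinwart, I. (2006). QP algorithms with guaranteed accuracy and run time for support vector machines. *Journal of Machine Learning Research*, 7, 733–769.

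Keerthi, S.S., & Gilbert, E.G. (2002). Convergence of a generalized SMO algorithm for SVM classifier design. *Machine Learning*, 46, 351–360.

Keerthi, S.S., Shevade, S.K., Bhattacharyya, C., & Murthy, K.R.K. (2001). Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13, 637–649.

Lee, J., & Yun, S. (2026). Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460.

List, N., & Simon, H.U. (2007). General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8, 303–321.

Meshulam, R. (1996). On products of contractions. *Discrete Mathematics*, 154, 307–310.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer, Boston.

Platt, J.C. (1998). Fast training of support vector machines using sequential minimal optimization. In B. Schölkopf, C. Burges, & A. Smola (Eds.), *Advances in Kernel Methods*. MIT Press, Cambridge, MA.

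Ramesh, A.V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J.W., & She, J. (2023). Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.

Schölkopf, B., Platt, J., Shawe-Taylor, J., Smola, A.J., & Williamson, R.C. (2001). Estimating the support of a high-dimensional distribution. *Neural Computation*, 13, 1443–1471.

Takahashi, N., & Nishi, T. (2005). Rigorous proof of termination of SMO algorithm for support vector machines. *IEEE Transactions on Neural Networks*, 16, 774–776.
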